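# A Polynomial-Time, Truthful-in-Expectation Bandit Mechanism for Demand Response with $O(\sqrt T)$ Regret Against the Global Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentive-based demand response, a distributor repeatedly pays a subset of $n$ consumers to cover a shortage. Their costs are private and their reliabilities must be learnt. For the resulting quadratic loss, Jain and Gujar (2020) give a mechanism with regret $O(\sqrt T)$ over $T$ rounds, measured against a *local* optimum. We obtain $O(\sqrt T)$ regret against the *global* optimum, although that optimum is NP-hard to compute. We assume a known horizon, costs and market coefficient at most $\bar c$, and any fixed sequence of shortages in $[-n,n]$ whose positive parts average at most a known $\bar D\in[1,n]$. Our mechanism, SGS-MAB, has regret
$$O\big(\bar c\sqrt{n\bar DT}\,\ln(2n/\bar D)+\bar c\,n^5\big),$$
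with no gap parameter and no factor $\ln T$. It is exactly incentive compatible in expectation and individually rational. When $\bar c$ is within a constant factor of the market coefficient, it runs in time polynomial in $n$ and $T$, and its leading term is minimax optimal up to the factor $\ln(2n/\bar D)$. A variant with large transfers also removes any gain from refusing offers or secretly withholding reductions.

## Introduction

A *demand response program* meets a shortage of electricity by paying consumers to use less. The consumers, whom we call *agents*, differ in two ways. Each has a private cost per unit reduction (CPR). Each also has an unknown acceptance rate (AR), the probability that a requested reduction takes place. Calling too few or too many agents leaves an imbalance that must be settled on the market.

Jain and Gujar (2020) cast this as a combinatorial multi-armed bandit (MAB) problem with strategic arms. Their algorithm GLS-MAB is compared with the local optimum found by a greedy search, GLS. That benchmark can lose a constant in every round, so their bound gives no sublinear guarantee on the loss of social welfare. Can an efficient and truthful mechanism compete with the best subset in every round? We show that it can, at nearly the best rate available to any learner.

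### Contributions

The results hold in the model stated below, with independent responses, bounded costs and shortages, and a known horizon.

- We show that the global optimum is NP-hard to compute (Theorem 1), which answers a question of Jain and Gujar.
- We give an algorithm, SGS-MAB, with the regret bound in the abstract (Theorem 2), and a lower bound for all learners (Theorem 3). Let $C$ be the market coefficient. If $\bar c=O(C)$, $\bar D=\Theta(n)$, $n\ge10$ and $T\ge n^8$, the two bounds meet at $\Theta(Cn\sqrt T)$.
- We prove that SGS-MAB is monotone in the bids (Theorem 4). This yields our main result: one mechanism has this regret, is incentive compatible in expectation, and runs in time polynomial in $n$, $T$ and $\bar c/C$ (Theorem 5).
- With large but polynomially bounded price supplements, honest bidding and full delivery form an equilibrium even when agents can manipulate the feedback (Theorem 6).

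## Related Work

The closest work is Jain and Gujar (2020). Besides using a local benchmark, their analysis has a term of order $n^2C^2\ln T/\Delta^2$, where $\Delta$ is the least difference between two agents' greedy indices. Li, Hu, and Li (2020) study the quadratic loss without costs or incentives, where sorting finds the optimum. For changing shortages they prove regret $O(n^2\sqrt{T\ln T})$ plus instance-dependent terms. Jain, Narayanaswamy, and Narahari (2014) select one cluster per round, and Singh et al. (2021) pass to a min-knapsack formulation.

For one arm per round, Babaioff, Kleinberg, and Slivkins (2015) obtain truthful mechanisms with $\tilde O(\sqrt T)$ regret. Hu and Simchi-Levi (2026) obtain $O(\sqrt{nT\ln n})$ for adversarial rewards. Like us, they use a power-type regularizer to keep the indirect effect of a bid below its direct effect. For single-winner procurement with finitely many contexts, Chen, Feng, and Zhao (2026) obtain exact truthfulness with regret $\tilde O(T^{2/3})$. Under a margin condition, they obtain approximate truthfulness with regret $\tilde O(\sqrt T)$. These results do not cover subsets whose loss is nonlinear in the unknown rates and NP-hard to minimize.

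Several of our tools are borrowed. The loss is a half-product plus a constant, and our offline arguments are standard for that class (Badics and Boros 1998). Power regularizers and horizon-dependent confidence widths go back to Audibert and Bubeck (2009). Response tables and payments by resampling bids follow Babaioff, Kleinberg, and Slivkins (2015). Absorbing small incentive errors with a strictly truthful lottery follows Nissim, Smorodinsky, and Tennenholtz (2012). Our comparison of two runs is a storage-function argument in the sense of Willems (1972).

## Mathematical Model

Agent $i\in[n]$ has AR $p_i\in[0,1]$ and CPR $c_i\in[0,\bar c]$. If called in round $t$, it reduces $X_{t,i}\sim\mathrm{Bernoulli}(p_i)$ units, independently across agents and rounds. An imbalance $z$ costs $Cz^2$. The bound $\bar c$ is known and is taken to be at least $C$. We rescale money so that $C=1$, and hence $\bar c\ge1$.

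The shortages $D_1,\dots,D_T\in[-n,n]$ are arbitrary, fixed in advance, and revealed one at a time. The distributor knows $T$ and some $\bar D\in[1,n]$ with $\sum_t\max\{D_t,0\}\le\bar DT$. The choice $\bar D=n$ is always valid.

Write $z(S)=\sum_{i\in S}z_i$ for a vector $z$. The expected loss of calling $S$, and the regret, are
$$L_t(S)=(p(S)-D_t)^2+\sum_{i\in S}p_i(1-p_i+c_i),\qquad R^G(T)=\mathbb E\sum_{t=1}^T\Big(L_t(S_t)-\min_SL_t(S)\Big).$$
A bound on $R^G(T)$ also bounds the regret against any local optimum.

### The Demand Response Mechanism

Each agent reports $\hat c_i\in[0,\bar c]$ at the start. CPRs do not change, so our mechanism ignores later reports. In round $t$ the distributor sees $D_t$, selects $S_t$ and quotes prices. It observes the reductions of the selected agents and pays for each unit delivered. There are no penalties.

### Challenges

- Each round's problem can be solved only approximately, and approximation can destroy monotonicity.
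- The square couples the estimation errors of all selected agents.
- A bid changes what is learnt about the other agents, and so affects all later rounds.

## Perfect Information Setting

**Theorem 1** *Minimizing $L_t$ is NP-hard, even when $D_t=1$ and all CPRs are at most one.*

**Proof:** Given a PARTITION instance $z_1,\dots,z_n$, put $p_i=c_i=z_i/z([n])$. Then $L_t(S)=(p(S)-\frac12)^2+\frac34$. The minimum is $\frac34$ exactly when an equal partition exists. □

The same formula separates the two benchmarks. For $D_t=1$ and $p=c=(0.8,0.5)$, GLS returns $\{1\}$ with loss $0.84$, while $\{2\}$ has loss $0.75$.

**Lemma 1** *If $D_t\le0$, then $\emptyset$ is optimal. Otherwise some optimal $S^*$ satisfies $p(S^*)\le D_t+\frac12$, and either $S^*=[n]$ or $p(S^*)\ge D_t-\bar c$.*

**Proof:** Adding $j\notin S$ changes the loss by $p_j(2p(S)-2D_t+1+c_j)$. This gives the first claim. For the second, take an inclusion-maximal optimal set. Adding any outside agent strictly increases the loss, which gives the lower bound. Removing a member with $p_j>0$ cannot decrease the loss, which gives the upper bound. If there is no such member, $p(S^*)=0$. □

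### Global Search by Rounding

**Lemma 2** *Let $v\in[-1,2]^n$, $\alpha\in\mathbb R^n$, $q\in\{0,\frac1m,\dots,1\}^n$ and $0<\epsilon\le1$. Among the sets with $q(S)$ in a given interval, one can minimize $(v(S)-D_t)^2+\alpha(S)$ within additive error $\epsilon$ in time polynomial in $n$, $m$ and $1/\epsilon$.*

**Proof:** Round each $v_j$ to the nearest multiple of $\epsilon/(16n^2)$. This changes every objective value by at most $\epsilon/2$. Process the agents in order. For each attainable pair of $q(S)$ and rounded $v(S)$, keep a set with least $\alpha(S)$. There are polynomially many pairs. □

## Imperfect Information Setting: Unknown ARs

Our algorithm, *Smoothed Global Search* (SGS-MAB), takes a cost vector $b\in[0,\bar c]^n$. In this section $b=c$. Its parameters are
$$\Lambda=48+\lceil\log_2(n/\bar D)\rceil,\qquad \theta=1/\Lambda,\qquad m=\lceil1800\,n^2\Lambda T^{1/12}\rceil,$$
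$$H=nT,\qquad G=4\bar c,\qquad K=30G\sqrt\Lambda,\qquad \eta=1/(36H^4).$$
Everyone is called in the first $m$ rounds, and $q_j$ denotes the mean response of agent $j$ in those rounds. The remaining definitions are needed only when $T>m$.

**Clocks.** In place of a sample count, agent $j$ has a clock $N_j$, which starts at $m$. When the main step calls $j$ with probability $x$, the clock advances by
$$\chi(x)=\big(\tfrac1T+(1-\tfrac1T)x\big)^{1-\theta}.$$
Dots denote derivatives. On $[0,1]$ the function $\chi$ is concave, and
$$x\le\chi(x)\le1,\qquad \dot\chi(x)\ge\tfrac12,\qquad x\dot\chi(x)\le\chi(x).\tag{1}$$
In particular, clocks stay in $[m,T]$.

**Widths.** Put
$$\sigma_j=\sqrt{q_j+1/n},\qquad \omega(N)=\sqrt{\Lambda/N}\,(T/N)^{2\theta},\qquad w_j(N)=30\sigma_j\omega(N).$$
The choice of $m$ gives $1/H\le w_j(N)\le1/n$ on $[m,T]$.

**Estimates.** Define knots by $M_0=m$ and $\omega(M_k)=\omega(M_{k-1})/2$, so that $2\le M_k/M_{k-1}\le4$. Let $\hat p_{j,k}$ be the mean of the first
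$$\nu_k=\max\big\{m,\ \lceil M_k(M_k/T)^{2\theta}/10\rceil\big\}$$
responses of $j$. Responses not yet observed count as zero.

Set $U_{j,0}=q_j-w_j(m)/2$. Let $U_{j,k}$ be the point of $[U_{j,k-1},\,U_{j,k-1}+w_j(M_k)]$ nearest to $\hat p_{j,k}-w_j(M_k)/2$. Between knots, interpolate these values linearly in $w_j(N)$. Clip the result to $[1/H,1]$ and call it $u_j(N)$. For every fixed sequence of responses,
$$u_j\text{ is nondecreasing},\qquad |u_j(N)-u_j(N')|\le|w_j(N)-w_j(N')|,\qquad |u_j(N)-q_j|\le1/n.\tag{2}$$

**Selection.** A round $t$ is *active* if $m+1<t<T$ and $0<D_t\le q([n])+\bar c+1$. Its candidate sets are
$$\mathcal F_t=\{S:\ D_t-\bar c-1\le q(S)\le D_t+2\}.$$
This family does not depend on $b$. Adding agents one at a time shows that it is nonempty.

Evaluate $u_j$ and $w_j$ at the current clocks, and put $a_j=u_j(1-u_j+b_j)$. For a distribution $\pi$ on $\mathcal F_t$ and $\zeta\in[-1,1]^n$, define $x_j=\Pr_\pi(j\in S)$, $v_j=u_j+w_j\zeta_j$, and the score
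$$\ell(S)=(v(S)-D_t)^2+\sum_{j\in S}\big(a_j-Gw_j\zeta_j^2-Kw_j\dot\chi(x_j)\big).$$
By (2),
$$|v_j-q_j|\le2/n,\qquad\text{and hence}\qquad |v(S)-D_t|\le G\quad\text{for }S\in\mathcal F_t.\tag{3}$$
We call $(\pi,\zeta)$ *balanced* if
$$\mathbb E_\pi\ell(S)\le\min_{S\in\mathcal F_t}\ell(S)+\eta,\tag{B1}$$
$$\big|\mathbb E_\pi[\mathbb 1(j\in S)(v(S)-D_t)]-Gx_j\zeta_j\big|\le\eta\quad\text{for all }j.\tag{B2}$$
The last term of the score is an exploration bonus. Condition (B2) shifts each estimate according to the mean imbalance of the sets containing that agent. This will let us treat the square one agent at a time.

**Algorithm 1: SGS-MAB**

**Input:** costs $b$, horizon $T$, bounds $\bar c$ and $\bar D$.
**Output:** sets $S_1,\dots,S_T$.

In round $t$, apply the first case that holds, and record all responses.

1. If $t\le m$ or $t=T$, call everyone.
2. If $t=m+1$, call each $j$ independently with probability $1-b_j/\bar c$.
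3. If $D_t\le0$, call nobody. If $D_t>q([n])+\bar c+1$, call everyone.
4. Otherwise compute a balanced pair by Lemma 3 and draw $S_t\sim\pi$. Set $N_j\leftarrow N_j+\chi(x_j)$ for all $j$.

**Lemma 3** *A balanced pair exists and can be computed deterministically in time polynomial in $n$, $T$ and $\bar c$.*

**Proof:** Consider
$$\Phi(\pi,\zeta)=\mathbb E_\pi(v(S)-D_t)^2+\sum_j\big[x_ja_j-(Gx_j+\eta)w_j\zeta_j^2-Kw_j\chi(x_j)\big].$$
Since $\sum_jw_j\le1$, we have $(\sum_{j\in S}w_jz_j)^2\le\sum_{j\in S}w_jz_j^2$ for all $z$. So $\Phi$ is a concave quadratic in $\zeta$, with Hessian at most $-(2\eta/H)I$. Moreover,
$$\partial\Phi/\partial\zeta_j=2w_j\big(\mathbb E_\pi[\mathbb 1(j\in S)(v(S)-D_t)]-(Gx_j+\eta)\zeta_j\big).$$
By (3), this is negative at $\zeta_j=1$ and positive at $\zeta_j=-1$. The maximizer $\zeta(\pi)$ over the cube therefore solves the linear system $\nabla_\zeta\Phi=0$, and so satisfies (B2).

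Let $f(\pi)=\Phi(\pi,\zeta(\pi))$. Its derivative from $\pi$ towards the point mass at $S$ is $\ell(S)-\mathbb E_\pi\ell$. The linear system has polynomially bounded coefficients that are affine in $\pi$, and its inverse is polynomially bounded. Also $|\ddot\chi|\le T^2$. Hence a polynomially bounded integer $P$ bounds both $|f|$ and the absolute second derivative of $f$ along all such segments.

We apply the method of Frank and Wolfe (1956), starting from any point mass. Use Lemma 2 to find $S\in\mathcal F_t$ minimizing $\ell$ within $\eta/2$. If $\ell(S)\ge\mathbb E_\pi\ell-\eta/2$, then (B1) holds and we stop. Otherwise move a fraction $\eta/(2P)$ of the mass to $S$. This lowers $f$ by at least $\eta^2/(8P)$, so there are at most $16P^2/\eta^2$ moves. Running the procedure with $\eta/2$ in place of $\eta$ leaves room to evaluate all real numbers to polynomial precision. □

### Regret Analysis for SGS-MAB

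**Theorem 2** *With $b=c$, SGS-MAB satisfies*
$$R^G(T)=O\big(\bar c\sqrt{n\bar DT}\,\ln(2n/\bar D)+\bar c\,n^5\big),$$
*where the implied constant is absolute.*

The proof uses three lemmas. Draw in advance an infinite table of independent responses, and answer the $k$-th offer to $j$ with entry $(j,k)$. This does not change the law of the process. The *ideal run* is Algorithm 1 with each $\hat p_{j,k}$ read from the full table. Given the table, its clocks and balanced pairs are deterministic, and its sets are drawn independently.

**Lemma 4** *For every table and every $b$, the actual and ideal runs can be coupled to coincide with probability at least $1-1/(4H^2)$.*

**Proof:** In the ideal run, let $\xi_j$ be $m$ plus the sum of $x_j$ over the active rounds so far. The clock $N_j$ is a sum of at most $T$ terms $z^{1-\theta}$ whose bases sum to at most $\xi_j+1$. By concavity,
$$N_j/T\le\big((\xi_j+1)/T\big)^{1-\theta}.\tag{4}$$
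Thus $N_j(N_j/T)^{2\theta}\le\xi_j+1$. The value $u_j(N_j)$ uses only knots $M_k\le4N_j$, so it needs at most $\max\{m,\xi_j/2+2\}$ responses.

The number $O$ of offers to $j$ in the active rounds so far is a sum of independent indicators with mean $\xi_j-m$. Hence $\mathbb Ee^{-O}\le e^{-(\xi_j-m)/2}$. By Markov's inequality, $m+O\ge\xi_j/2+m/4$ except with probability $e^{-m/4}$. In that case every needed response has been observed. A union bound over agents and rounds gives failure probability at most $He^{-m/4}\le1/(4H^2)$. □

Let $\mathcal G$ be the event that $|q_j-p_j|\le1/n$ for all $j$. By Hoeffding's inequality, it fails with probability at most $2ne^{-2m/n^2}\le2n/T$.

**Lemma 5** *There are functions $Z_j\ge0$ of the table, with $\mathbb EZ_j=O(\bar D/(n\sqrt T))$, such that on $\mathcal G$ the ideal estimates satisfy $|u_j(N)-p_j|\le w_j(N)+Z_j$ for all $N\in[m,T]$.*

**Proof:** Drop the index $j$. Put $\lambda_k=\Lambda(T/M_k)^{2\theta}\ge\Lambda+2\ln(T/M_k)$, and define
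$$Z=\sum_{k:\,M_k\le4T}\Big(|\hat p_k-p|-\sqrt{2p\lambda_k/\nu_k}-\lambda_k/\nu_k\Big)^+.$$
Bernstein's inequality gives $\Pr(|\hat p_k-p|>\sqrt{2p\lambda/\nu_k}+\lambda/\nu_k)\le2e^{-\lambda}$ for all $\lambda>0$. So the $k$-th summand exceeds $(\sqrt{2s}+s)/\sqrt{\nu_k}$ with probability at most $2e^{-\lambda_k-s}$. Its mean is therefore at most
$$5e^{-\lambda_k}/\sqrt{\nu_k}=O\big(e^{-\Lambda}T^{-1/2}(M_k/T)^{3/2-\theta}\big).$$
These bounds form a geometric series, and $e^{-\Lambda}\le\bar D/n$. This bounds $\mathbb EZ$.

Write $w^k=w(M_k)$. We have $\lambda_k/\nu_k\le10\omega(M_k)^2$ and $\omega(M_k)\le\sigma/30$. On $\mathcal G$ we also have $p\le\sigma^2$. Together these give $|\hat p_k-p|\le w^k/6+Z$. So the target $\hat p_k-w^k/2$ lies in
$$I_k=[\,p-\tfrac23w^k-Z,\ p-\tfrac13w^k+Z\,].$$
In particular $U_0\in I_0$. If $U_{k-1}\in I_{k-1}$, then $[U_{k-1},U_{k-1}+w^k]$ meets $I_k$, so the projection $U_k$ of the target lies in $I_k$. By induction, $|U_k-p|\le w^k+Z$. Interpolation preserves this bound. So does clipping, because $w\ge1/H$. □

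**Lemma 6** *On $\mathcal G$, case 3 of Algorithm 1 has no regret, and every active round of the ideal run satisfies*
$$\mathbb E_\pi L_t(S)-\min_SL_t(S)\le2K\sum_jw_j\chi(x_j)+6G\sum_jZ_j+\eta.$$

**Proof:** On $\mathcal G$ we have $|p(S)-q(S)|\le1$ for all $S$. Lemma 1 then shows that case 3 is optimal, and that $\mathcal F_t$ contains an optimal set $S^*$ in every active round.

For $S\in\mathcal F_t$, both $|p(S)-D_t|$ and $|v(S)-D_t|$ are at most $G$. Lemma 5 gives $|v_j-p_j|\le2w_j+Z_j$. The map $u\mapsto u(1-u+b_j)$ is $(G/2)$-Lipschitz on $[0,1]$. Hence
$$\Big|\ell(S)+K\sum_{j\in S}w_j\dot\chi(x_j)-L_t(S)\Big|\le\sum_{j\in S}(6Gw_j+3GZ_j).$$
Since $K\dot\chi\ge6G$, it follows that
$$\ell(S^*)\le L_t(S^*)+3G\sum_jZ_j,\qquad L_t(S)\le\ell(S)+2K\sum_{j\in S}w_j\dot\chi(x_j)+3G\sum_jZ_j.$$
Average the second inequality over $\pi$, and apply (B1) and (1). □

**Proof of Theorem 2:** Any round has regret $O(\bar cn^2)$. Cases 1 and 2, the failure of $\mathcal G$ and the failure of the coupling therefore contribute $O(\bar cn^2m)$ in total. The last two terms in Lemma 6 contribute $O(\bar c\bar D\sqrt T)$, which is $O(\bar c\sqrt{n\bar DT})$.

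For the first term, take the final values of $N_j$ and $\xi_j$, and put $\rho_j=(\xi_j+1)/T\le1$. Since $w_j(N)\le2w_j(N+1)$,
$$\sum_{t\text{ active}}w_j\chi(x_j)\le2\int_0^{N_j}w_j(N)\,dN=O\big(\sigma_j\sqrt{\Lambda T}\,(N_j/T)^{1/2-2\theta}\big).$$
By (4),
$$(N_j/T)^{1/2-2\theta}\le\rho_j^{1/2-3\theta}\le e^3\sqrt{\rho_j+e^{-\Lambda}}.$$
Every $S\in\mathcal F_t$ has $\sum_{j\in S}\sigma_j^2\le D_t+3$. It follows that
$$T\sum_j\sigma_j^2(\rho_j+e^{-\Lambda})\le4nm+6\bar DT.$$
By Cauchy–Schwarz, the first term contributes $O(\bar c\Lambda\sqrt{n^2m+n\bar DT})$. Using $\Lambda^2\le m$, we obtain
$$R^G(T)=O\big(\bar c\Lambda\sqrt{n\bar DT}+\bar cn^2m\big).$$
Finally, Young's inequality gives $n^2m=O(\Lambda n^4T^{1/12})=O(\Lambda\sqrt T+\Lambda n^{4.8})$, and $\Lambda=O(\ln(2n/\bar D))$. □

### A Lower Bound

We adapt the change-of-measure argument of Auer et al. (2002).

**Theorem 3** *Let $n\ge10$ and $T\ge n\bar D$. Every learner has $R^G(T)\ge\sqrt{n\bar DT}/400$ on some instance with zero CPRs and a constant shortage in $(0,\bar D]$.*

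**Proof:** Let $k=\lfloor\min\{\bar D,n/10\}\rfloor\ge\bar D/20$ and $D_t=k/2+1/4$. Put $\epsilon=\frac19\sqrt{n/(kT)}$, so that $\epsilon k\le\frac19$. For $|J|\in\{k-1,k\}$, instance $J$ has $p_j=\frac12+\epsilon\mathbb 1(j\in J)$. With $s=|S|-k$ and $g=|S\cap J|$,
$$L_t(S)=\tfrac k4+\tfrac1{16}+\tfrac{s^2}4+\epsilon g(s-\tfrac12)+\epsilon^2g(g-1).$$
Comparing with a $k$-set that contains $J$ shows that $S$ has regret at least
$$|s|/8+\epsilon(|J|-g)/4.\tag{5}$$

If some instance has regret above $kT/8$, we are done. Otherwise (5) gives $\mathbb E\sum_t|S_t|\le2kT$ in all of them. Choose a uniform $k$-set $J$ and a uniform $j\in J$, and let $O_j$ count the offers to $j$. Given $J\setminus\{j\}$, the agent $j$ is uniform outside that set. So the average $\bar O$ of $\mathbb E_{J\setminus\{j\}}O_j$ is at most $2kT/(0.9n)\le T/4$.

One response of $j$ contributes at most $4\epsilon^2$ to the relative entropy of instance $J\setminus\{j\}$ with respect to instance $J$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_JO_j$ is at most $\bar O+T\epsilon\sqrt{2\bar O}\le T/2$. By (5), the average regret is at least $\epsilon kT/8=\sqrt{nkT}/72$. □

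## Imperfect Information Setting: Unknown CPRs

An agent's utility is its total payment minus $c_i$ times the number of units it delivers. Until the last subsection, a called agent delivers whenever it can.

**Definition 1** *A mechanism is* incentive compatible in expectation *if reporting $c_i$ maximizes the expected utility of agent $i$, for all ARs, shortages and reports of the others. The expectation is over the responses and the mechanism's coins.*

**Definition 2** *A mechanism is* individually rational *if a truthful agent has nonnegative utility in every round of every realization.*

Let $h=\bar c/H$ and $\mathcal B=\{h,2h,\dots,Hh\}$.

**Theorem 4** *For every response table and every $b_{-i}$, the expected number of offers that SGS-MAB makes to $i$ is nonincreasing in $b_i\in\mathcal B$.*

Fix the table. We compare the ideal runs on $b$ and on $b'$, where $b'$ raises $b_i$ by $h$. Primes refer to the second run. The two runs have the same active rounds, families $\mathcal F_t$, and functions $u_j(\cdot)$ and $w_j(\cdot)$.

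With $W_j(N)=\int_0^Nw_j$, define the potential
$$V_j=4W_j\big(\tfrac{N_j+N_j'}2\big)-2W_j(N_j)-2W_j(N_j').$$
It starts at zero, and it is nonnegative because $W_j$ is concave. Let $V_j^+$ be its value after the current active round. For one agent in that round, dropping the index, put
$$d=w'-w,\qquad \bar w=w+w',\qquad g=\chi(x)-\chi(x'),\qquad y=\chi(x)+\chi(x'),$$
$$A=yd^2/\bar w,\qquad B=\bar wg^2/y.$$
Then $|dg|=\sqrt{AB}$. By (1) and (2), we also have $x+x'\le y\le2$, $|x-x'|\le2|g|$ and $|u-u'|\le|d|$.

**Lemma 7** *For each agent, $V^+-V\le dg-A/8+\theta B/4$.*

**Proof:** Move the clocks along $N+s\chi(x)$ and $N'+s\chi(x')$ for $s\in[0,1]$. Let $w_s$ and $w_s'$ be their widths, let $\tilde w_s$ be the width at their midpoint, and put $d_s=w_s'-w_s$. The width is a decreasing power of the clock, so $\tilde w_s\le\sqrt{w_sw_s'}$. Therefore
$$\frac{dV}{ds}=d_sg-y(w_s+w_s'-2\tilde w_s)\le d_sg-\frac{yd_s^2}{2\bar w}.$$

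For $a\in[0,1]$, let $\psi(N,a)=w(N)-w(N+a)$. Then $|\partial_a\psi|\le w(N)/m$ and $|\partial_N\psi|\le\ddot w(N)\le2|\dot w(N)|/m$. Since $d_s-d=\psi(N,s\chi(x))-\psi(N',s\chi(x'))$, we get
$$|d_s-d|\le\epsilon:=(2|d|+\bar w|g|)/m.$$
Using $d_s^2\ge d^2/2-\epsilon^2$,
$$\frac{dV}{ds}\le dg-\frac A4+\epsilon|g|+\frac{y\epsilon^2}{2\bar w}\le dg-\frac A4+\frac{A+3B}m+\frac{4(A+B)}{m^2}.$$
Integrate over $s$ and use $m\ge16\Lambda$. □

**Lemma 8** *In every active round, $h\,u_i(x_i-x_i')\ge K\sum_j(V_j^+-V_j)-18\eta$.*

**Proof:** Adding (B1) for the two runs gives
$$-2\eta\le(\mathbb E_{\pi'}-\mathbb E_\pi)(\ell-\ell').\tag{6}$$
We bound the right side in three parts.

*The square and the $\zeta^2$ terms.* Let $\delta=v-v'$, so that $|\delta_j|\le4/n$ by (3). The difference of the two squares can be written in two ways:
$$(v(S)-D_t)^2-(v'(S)-D_t)^2=2(v'(S)-D_t)\delta(S)+\delta(S)^2=2(v(S)-D_t)\delta(S)-\delta(S)^2.$$
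Use the first form under $\pi'$ and the second under $\pi$. Apply (B2) and $\delta(S)^2\le n\sum_{j\in S}\delta_j^2$. This part of (6) is then at most $16\eta$ plus the sum over agents of
$$G\Psi+n(x+x')\delta^2,\qquad\text{where }\Psi=2\delta(x'\zeta'-x\zeta)-(x'-x)(w\zeta^2-w'\zeta'^2).$$

Put $z=|\zeta-\zeta'|$, $\mu=\min\{x,x'\}$ and $\Gamma=(x'w+xw')z^2$. Substituting $\delta=u-u'+w\zeta-w'\zeta'$ gives
$$\Psi=-\Gamma-d(x'\zeta'^2-x\zeta^2)+2(u-u')(x'\zeta'-x\zeta)\le-\Gamma+3|d||x-x'|+4|d|\mu z.$$
Moreover,
$$4|d|\mu z\le\mu\bar wz^2/2+8\mu d^2/\bar w\le\Gamma/2+4A.$$
Next, $|\delta|\le2|d|+\min\{w,w'\}z$ and $w,w'\le1/n$, so $n(x+x')\delta^2\le16A+2\Gamma$. Since $G\ge4$, the $\Gamma$ terms have a nonpositive sum. Each agent therefore contributes at most $G(6|dg|+8A)$.

*The terms $a_j$.* An agent contributes $(x'-x)(a-a')$. The change from $u$ to $u'$ accounts for at most $(G/2)|d|\cdot2|g|=G|dg|$. For agent $i$, the change of bid adds $hu_i(x_i-x_i')$.

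*The bonuses.* With $s=\chi(x')/\chi(x)$, we have $\dot\chi(x)(x'-x)=\chi(x)\varphi(s)$, where $\varphi(s)=(1-\theta)(s^{1/(1-\theta)}-1)$. Here $\varphi(1)=0$ and $\dot\varphi(1)=1$, and $\ddot\varphi\ge\theta/\max\{1,s\}$ between $1$ and $s$. Taylor's theorem gives
$$\dot\chi(x)(x'-x)\ge-g+\frac{\theta g^2}{2y},\qquad\text{and symmetrically}\qquad\dot\chi(x')(x-x')\ge g+\frac{\theta g^2}{2y}.$$
Multiply these by $-Kw$ and $-Kw'$ respectively, and add. Each agent contributes at most $-K(dg+\theta B/2)$.

Combining the three parts with (6),
$$hu_i(x_i-x_i')+18\eta\ge\sum_j\Big[K(dg+\theta B/2)-7G\sqrt{AB}-8GA\Big].$$
By Lemma 7, each bracket is at least
$$K(V^+-V)+KA/8+K\theta B/4-7G\sqrt{AB}-8GA.$$
The choice $K=30G\sqrt\Lambda$ gives $KA/16\ge8GA$ and $KA/16+K\theta B/4\ge7.5\,G\sqrt{AB}$. So each bracket is at least $K(V^+-V)$. □

**Proof of Theorem 4:** The claim is immediate if no round is active. Otherwise number the active rounds $1,\dots,\tau$, and let $u^s,x^s,x'^s$ be the values for agent $i$ in the $s$-th of them. Summing Lemma 8 and using $V_j\ge0$ gives, for every $k\le\tau$,
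$$\Sigma_k:=\sum_{s\le k}u^s(x^s-x'^s)\ge-18\eta T/h.$$
By (2), $1/H\le u^1\le\dots\le u^\tau$. Set $1/u^{\tau+1}=0$ and sum by parts:
$$\sum_s(x^s-x'^s)=\sum_k\Sigma_k\Big(\frac1{u^k}-\frac1{u^{k+1}}\Big)\ge-\frac{18\eta TH}h\ge-\frac1{2H}.$$

In round $m+1$, the lower bid raises the probability of an offer by exactly $1/H$. The other inactive rounds ignore the bids. In the ideal runs, the lower bid therefore gains at least $1/(2H)$ expected offers. By Lemma 4, passing to the actual runs changes each of the two expectations by at most $1/(4H)$. □

### Payments

We use a discrete form of the resampling idea of Babaioff, Kleinberg, and Slivkins (2015). Round each report up to the nearest $\tilde b_i\in\mathcal B$. Then, independently for each agent, choose an input $b_i$ and a price $r_i$:

- With probability $1-1/H$, set $b_i=r_i=\tilde b_i$.
- Otherwise draw $b_i$ uniformly from $\mathcal B$. Set $r_i=H\bar c$ if $b_i>\tilde b_i$, and $r_i=\bar c$ if not.

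Run SGS-MAB on $b$, and quote the price $r_i$ in every offer to $i$.

**Theorem 5** *This mechanism is incentive compatible in expectation, is individually rational, and runs in time polynomial in $n$, $T$ and $\bar c$. Under truthful reports it satisfies the regret bound of Theorem 2. Its expected payment to each agent is at most $\bar c$ times that agent's expected delivery.*

**Proof:** Let $Y_k$ be the expected number of units that $i$ delivers when $b_i=kh$. Each response is independent of the past, so $Y_k$ equals $p_i$ times the expected number of offers. By Theorem 4, $Y_k$ is nonincreasing in $k$. A report with $\tilde b_i=kh$ earns expected utility
$$\Big(1-\frac1H\Big)\Big[(kh-c_i)Y_k+h\sum_{l>k}Y_l\Big]+\frac{\bar c-c_i}{H^2}\sum_lY_l.$$
Replacing $k$ by $k+1$ changes the square bracket by $(kh-c_i)(Y_{k+1}-Y_k)$. This is nonnegative when $kh<c_i$ and nonpositive otherwise. So the truthful report is optimal.

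Every price is at least the report, which gives individual rationality. The payment bound follows from $khY_k+h\sum_{l>k}Y_l\le\bar cY_k$. The running time follows from Lemma 3.

Finally, apply Theorem 2 with costs $b$. Replacing $b$ by $c$ changes every loss by at most $\sum_j|b_j-c_j|$. Under truthful reports this sum has mean at most $2n\bar c/H$. The regret therefore grows by at most $4\bar c$. □

### Refusals and Hidden Withholding

Definition 1 concerns reports only. An agent might also refuse an offer after seeing its price, or feign a failure to alter its estimated AR. We now allow a called agent to deliver nothing although $X_{t,i}=1$. It may base this decision on the entire history. The distributor records an ordinary failure.

Let $F=2H\bar cT$, and let $O_i$ be the number of offers to $i$ before round $T$. Raise its price by $F$ in rounds $t<T$, and by $F(T-O_i)$ in round $T$, when everyone is called.

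**Theorem 6** *Suppose the other agents report arbitrarily and deliver whenever they can. With the supplemented prices, truthful reporting with full delivery maximizes an agent's expected utility among all adaptive strategies. When all agents behave in this way, the regret bound and individual rationality of Theorem 5 still hold.*

**Proof:** Fix a strategy for $i$, and let $Q$ count the units it withholds. Since $T-O_i\ge1$, its supplement is at most
$$F\sum_{t<T}\mathbb 1(i\in S_t)X_{t,i}+F(T-O_i)X_{T,i}-FQ,$$
with equality when $Q=0$. Each $X_{t,i}$ is independent of the offers up to and including round $t$. So the first two terms have total expectation $Fp_iT$ under every strategy.

Couple the strategy with the one that makes the same report and always delivers. The two runs agree when $Q=0$. Utility without the supplement always lies in $[-\bar cT,H\bar cT]$. Withholding therefore raises its expectation by at most $F\Pr(Q\ge1)$, while it lowers the expected supplement by at least $F\,\mathbb EQ$. Hence full delivery is optimal.

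Under full delivery, the expected supplement does not depend on the report, and Theorem 5 applies. Supplements are nonnegative and do not enter the loss. □

## Conclusion and Future Work

A mechanism for demand response can compete with the globally optimal subset at rate $\sqrt T$ while running in polynomial time and being incentive compatible in expectation. For $\bar c=O(C)$ and long horizons, its regret is within a factor $O(\ln(2n/\bar D))$ of the minimax regret of learners that know the costs and have unlimited computation.

The results are theoretical, and we report no simulations. The constants, the running time and the additive $n^5$ term are large. It remains open whether the logarithmic factor is necessary, and what the right dependence on $\bar c$ is when $\bar c\gg C$. Theorem 5 quotes a very high price with small probability, and Theorem 6 uses large transfers throughout. Obtaining the same guarantees with every price capped at $O(\bar c)$ is a natural next problem.
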